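# How Often Must One Operating Room Be Handed Off? A Fibonacci Law for Prompt Relief in a Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a relief order, anesthesiologists leave in a sequence fixed in advance, while operating rooms (ORs) close in an unpredictable one. We ask how often this mismatch can force a single OR to change hands. Suppose that $n$ anesthesiologists start at their full capacity of $k$ ORs each, every open OR must be covered, and relief is *prompt*: the next person leaves as soon as the others suffice. If only the departing person's ORs are reassigned, one OR can be handed off $n-1$ times. We prove that, for every $k$, the best guarantee over all closing orders is $\log_\varphi n+O(1)$, where $\varphi$ is the golden ratio. We determine it to within one handoff for all $n$, and exactly when $n$ is a Fibonacci number. Allowing $d$ surplus anesthesiologists and $uk$ uncovered ORs, with $d+u<n$, changes it to $\log_\varphi\frac{n}{1+d+u}+O(1)$. For any fixed distribution of the closing order, a randomized prompt policy keeps the expected maximum below $\ln n+O(\sqrt{\ln n})$. The leading term is optimal for uniformly random orders.

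**Keywords:** OR in health services; Relief order; Handoffs; Online reallocation; Fibonacci numbers

## 1 Introduction

Continuity of anesthesia care matters to surgical patients. In a large observational study, Saager et al. (2014) found that each additional intraoperative handoff was associated with higher odds of an adverse outcome. A department should therefore care about how its handoffs are distributed, as well as how many there are.

Departments must also share late hours fairly, and some do so through a relief order, a list stating who goes home first, second, and so on (Wax and McCormick 2017). Sinha et al. (2026) build such a list into a two-stage stochastic program, SASH. It chooses relief times and OR assignments before the day begins, and weighs late relief against expected handoffs and under-staffing.

SASH adds handoffs over all ORs, so it values five handoffs of one OR and one handoff of each of five ORs equally. Yet a relief order can concentrate handoffs. An OR passed to the next person on the list must be passed on again when that person leaves. This suggests the following question.

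> If anesthesiologists are relieved in a fixed order as ORs close, what is the smallest number of handoffs that can be promised to every OR?

We keep the relief order, the capacity $k$ and the definition of a handoff from SASH, and let decisions respond to closures as they occur. With $n$ initially fully loaded anesthesiologists, full coverage and prompt relief, the answer is governed by the Fibonacci numbers. A staff of $F_{h+2}$ can promise $h$ handoffs, and a staff of $F_{h+3}$ cannot, whatever the value of $k$. To obtain any guarantee below $n-1$, a policy must sometimes take an OR away from someone who is not leaving.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the Fibonacci law. Section 5 examines its assumptions one at a time, and Section 6 concludes.

## 2 Literature Review

Section 2.1 covers handoffs in healthcare scheduling, and Section 2.2 covers related reallocation problems. Section 2.3 lists our results.

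### 2.1 Handoffs in Provider Scheduling

Kazemian et al. (2014) and Smalley et al. (2015) use integer programming to design physician schedules with better continuity of care. Sinha et al. (2025a) treat handoffs between nurse anesthetists under random surgery durations, and Sinha et al. (2025b) do so for anesthesiologists. The closest work is Sinha et al. (2026), which gives a scenario-independent reformulation of SASH and convex hulls for parts of its first stage. These studies optimize an aggregate objective for a given instance. We seek a guarantee for each OR, together with a lower bound for all policies.

### 2.2 Reallocation under Departures

A relief order keeps the open ORs in a shrinking prefix of an array. Storage reallocation has the same requirement (Bender et al. 2014, Farach-Colton et al. 2024), but it measures the cost of the moves per update. For items of equal size, that problem is solved by moving the last item into each gap. This rule performs badly under our criterion (Proposition 1). Dynamic bin packing with migration also limits moves per update or in total (Gupta et al. 2017, Mellou et al. 2024), and it lets the algorithm choose which bin to empty. We know of no earlier determination of the optimal number of moves per item when bins must be emptied in a fixed order.

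Several of our tools have familiar ancestors. Fibonacci weights appear in the rank bound for Fibonacci heaps (Fredman and Tarjan 1987). Harmonic sums like the one in Proposition 6 arise in cup games (Dietz and Sleator 1987), and exponential potentials are standard in online algorithms. Proposition 7 adapts the weighted union rule (see Tarjan 1975).

### 2.3 Contributions

For $n$ anesthesiologists and $nk$ initially open ORs, we obtain the following results.

i. We determine the optimal worst-case guarantee under prompt relief to within one handoff, and exactly for Fibonacci $n$. The policy reassigns at most two ORs per closure.

ii. We determine, up to an absolute additive constant, the effect of fixed allowances for surplus staff and uncovered ORs.

iii. We show that, under prompt relief and the worst distribution of the closing order, the optimal expected maximum is $\ln n+O(\sqrt{\ln n})$.

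iv. For $k=3$, the capacity used by Sinha et al. (2026), we show that fixing the relief order raises the optimal prompt guarantee by at least 22% as $n\to\infty$.

## 3 Model Formulation

There are $n$ anesthesiologists, and each can cover at most $k$ ORs at a time. An OR has at most one anesthesiologist. We rank the staff in reverse relief order, so rank $n$ leaves first and rank $1$ leaves last. Nobody returns after relief. The ranks on duty therefore always form a set $\{1,\dots,m\}$.

Initially $N=nk$ ORs are open. They close one at a time and do not reopen. A *policy* chooses an initial assignment. After each closure it may reassign ORs and relieve staff, knowing only the closures so far.

As in SASH, an open OR incurs a *handoff* whenever its anesthesiologist stops covering it. The *count* $c_j$ of OR $j$ is its number of handoffs so far. The *peak* is the largest count reached by any OR during the day.

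**Definition 1.** *Let $d,u\ge0$ be integers. A $(d,u)$-policy is one in which every decision taken with $R$ open ORs leaves at most $\lceil R/k\rceil+d$ anesthesiologists on duty and at most $uk$ open ORs uncovered. A $(0,0)$-policy is called prompt.*

Let $H_{d,u}(n,k)$ be the minimum, over deterministic $(d,u)$-policies, of the largest peak over all closing orders. Write $H(n,k)=H_{0,0}(n,k)$. If every closing order has positive probability, these are the smallest peaks that can be guaranteed with probability one, even by randomized policies.

Throughout, $F_0=0$, $F_1=1$, $F_{i+1}=F_i+F_{i-1}$ and $\varphi=(1+\sqrt5)/2$. We use the standard bounds $\varphi^h\le F_{h+2}\le\varphi^{h+1}$. All constants in $O(\cdot)$ are absolute.

Under a prompt policy, the day divides into *rounds* $m=n,n-1,\dots,1$ of $k$ closures each. At the start of round $m$, each of the ranks $1,\dots,m$ covers exactly $k$ ORs. At its end, rank $m$ is relieved.

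If the closing order were known, no handoff would be needed, because rank $m$ could be given the ORs that close in round $m$. Without that knowledge, the obvious approach does badly. Call a prompt policy *direct* if it hands off an OR only when that OR's anesthesiologist is being relieved.

**Proposition 1.** *Every direct policy has worst-case peak $n-1$.*

*Proof.* An OR is handed off at most once in each round $m\ge2$, and never in round $1$. Conversely, in each round $m\ge2$, close the ORs of rank $m-1$. That rank then has the only vacancies and receives all ORs of rank $m$. The ORs that began with rank $n$ are handed off $n-1$ times. □

## 4 The Fibonacci Law

We first construct a policy and then prove a nearly matching lower bound.

Give rank $i$ the *positions* $(i-1)k+1,\dots,ik$. An assignment of $R$ open ORs is *compact* if they occupy positions $1,\dots,R$. A policy that keeps the assignment compact and relieves idle ranks is prompt. A *move* is a change of position. Every handoff is a move, so it suffices to bound moves.

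Suppose that $R$ ORs are open and the one in position $p<R$ closes. We use two ways to restore compactness:

- A *direct move* sends the OR in position $R$ to $p$.
- A *relay through* $q$ sends the OR in position $R$ to $q$, and the OR in position $q$ to $p$.

If $p=R$, nothing moves.

**Proposition 2.** *Let $b,h\ge1$ be integers with $2b\le N\le bF_{h+2}$. Direct moves and relays can keep the assignment compact until $2b$ ORs remain, with no OR moved more than $h$ times. Moreover, the ORs then in positions $b+1,\dots,2b$ have been moved at most $h-1$ times.*

*Proof.* Put $L_r=bF_{r+2}$ and define sets of positions by
$$A_1=\{b+1,\dots,2b\},\qquad A_r=\{1,\dots,L_{r-1}\}\setminus A_{r-1}\quad(r\ge2).$$
Since $A_{r-1}\subseteq\{1,\dots,L_{r-1}\}$, induction gives $|A_r|=bF_r$. Hence $|A_r|=L_r-L_{r-1}$ for $r\ge2$. We may assume $N=L_h$, by adding dummy ORs in the highest positions and closing them first, from the top down.

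The *budget* of an OR is $h$ minus its number of moves. We show that the following holds when $L_r$ ORs remain, for $r=h,\dots,1$:

$(\mathrm I_r)$ *ORs in $A_r$ have budget at least $r$, and all other ORs have budget at least $r-1$.*

Initially all budgets equal $h$, so $(\mathrm I_h)$ holds. For $r\ge2$, *stage $r$* consists of the closures that reduce the number of open ORs from $L_r$ to $L_{r-1}$. At its start, all positions of $A_r$ are unmarked. When $R$ ORs are open and position $p$ is vacated, proceed as follows.

1. Choose an unmarked position $q\in A_r$, taking $q=p$ if possible, and mark it.
2. If $p=R$, move nothing. Otherwise, make a direct move if $q=p$, and relay through $q$ if $q\ne p$.

The stage has exactly $|A_r|$ closures, so step 1 is always possible.

We claim that throughout the stage, budgets are at least $r$ in unmarked positions of $A_r$, at least $r-2$ in marked positions, and at least $r-1$ outside $A_r$. This holds at the start by $(\mathrm I_r)$. Since $R>L_{r-1}$, position $R$ lies outside $A_r$. If its OR moves, it therefore reaches the newly marked position $q$ with budget at least $r-2$. In a relay, the OR displaced from $q$ reaches $p$ with budget at least $r-1$. This suffices, because $q\neq p$ means that $p$ is not an unmarked position of $A_r$. The claim follows, and no budget becomes negative.

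At the end of the stage, all of $A_r$ is marked, and the other occupied positions form $A_{r-1}$. This gives $(\mathrm I_{r-1})$. Finally, $(\mathrm I_1)$ gives the last assertion of the proposition. □

**Example 1.** *Let $k=b=1$, $n=5$ and $h=3$, so that $A_3=\{2,3\}$ and $A_2=\{1\}$. Suppose that the OR in the second-highest position closes each time. With counts as subscripts, the policy produces*
$$(v_0,w_0,x_0,y_0,z_0)\to(v_0,z_1,x_0,w_1)\to(v_0,z_1,w_2)\to(w_3,v_1)\to(v_2),$$
*where the last step is a direct move. The peak is $3$. The same rule for closures forces a direct policy to peak $4$.*

The next proposition applies to all prompt policies, however many ORs they reassign at a time. The adversary closes the least-disturbed ORs. With Fibonacci weights, almost all of the weight that it removes is restored by the handoffs that it forces.

**Proposition 3.** *If a prompt policy has peak at most $h$ for every closing order, then $n\le F_{h+3}-1$.*

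*Proof.* In each round, counts and assignments refer to the start of that round. In round $m$, call the ORs of rank $m$ *front* ORs. List all open ORs by increasing count. Among equal counts, put the ORs of rank $m-1$ first. The adversary closes the first $k$ ORs on the list.

Give an OR of count $c$ the weight $F_{c+1}$. The total weight of open ORs is $nk$ at the start of the day and $0$ at its end. The weight of a surviving OR never decreases. A front OR of count $c'$ that survives its round is handed off, so it gains at least $F_{c'+2}-F_{c'+1}=F_{c'}$.

In each round there are $k$ front ORs and $k$ closures. We can therefore pair the closed non-front ORs bijectively with the surviving front ORs. If a closed OR has count $c$, its partner has count $c'\ge c$, by the order of the list. Call a closure *unpaid* if the closed OR is a front OR or its partner has the same count. For every other closure, the partner gains at least $F_{c'}\ge F_{c+1}$, which replaces the weight removed. Thus, if $U_c$ is the number of unpaid closures of count $c$ during the day,
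$$nk\le\sum_{c=0}^{h}U_cF_{c+1}.\tag{1}$$

We claim that $U_c\le k$. Each unpaid closure is associated with a distinct front OR of the same count, namely the closed OR itself or its partner. A round therefore contributes to $U_c$ at most its number of front ORs of count $c$.

Let round $m$ be the first in which an OR of count $c$ closes, and suppose that $g$ such ORs close in it. All ORs of smaller count also close in that round. Hence any OR that has count $c$ in a later round has kept the same anesthesiologist since the start of round $m$. We bound the contributions in turn.

- Round $m$ contributes at most $g$.
- In round $m$, the ORs of rank $m-1$ came first among those of count $c$. At most $k-g$ of them survive with count $c$, so round $m-1$ contributes at most $k-g$.
- In every round $\ell$ with $2\le\ell\le m-1$, no count below $c$ is present. The ORs of rank $\ell-1$ with count $c$ head the list and all close. Round $\ell-1$ thus has no front OR of count $c$ and contributes nothing.

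So $U_c\le k$, and (1) gives $n\le\sum_{c=0}^hF_{c+1}=F_{h+3}-1$. □

Together, Propositions 2 and 3 give our main result.

**Proposition 4 (Fibonacci law).** *Let $n,k\ge1$, and let $h\ge0$ satisfy $F_{h+2}\le n<F_{h+3}$. Then*
$$h\le H(n,k)\le h+1,$$
*and $H(n,k)=h$ if $n=F_{h+2}$. In particular, $H(n,k)=\log_\varphi n+O(1)$.*

*Proof.* Proposition 3 gives $F_{h+2}\le n<F_{H(n,k)+3}$, so $H(n,k)\ge h$.

The case $n=1$ needs no handoff. Suppose that $2\le n\le F_{h'+2}$, and apply Proposition 2 with $b=k$ and parameter $h'$. When $2k$ ORs remain, wait for $k$ more closures and then pass the remaining ORs of rank $2$ to rank $1$. This policy is prompt. The ORs passed last had been moved at most $h'-1$ times, so the peak is at most $h'$. Take $h'=h+1$ in general, and $h'=h$ when $n=F_{h+2}$. □

Table 1 gives some values. The 18 ORs of Sinha et al. (2026), with $k=3$, correspond to $n=6$. The improvement is one or two handoffs at that size, and it grows with the surgical suite.

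**Table 1: Worst-case peak under prompt relief, for every $k$**

| $n$ | 5 | 6 | 8 | 13 | 21 |
|---|---|---|---|---|---|
| Any direct policy | 4 | 5 | 7 | 12 | 20 |
| Optimal policy | 3 | 3 or 4 | 4 | 5 | 6 |

## 5 Sensitivity Analysis

We now relax prompt relief and full coverage (Section 5.1), the worst-case criterion (Section 5.2), and the fixed order (Section 5.3).

### 5.1 Delayed Relief and Under-staffing

SASH trades handoffs against later relief and uncovered ORs. The next result gives the corresponding trade-off for the peak.

**Proposition 5.** *Let $k\ge1$ and $s=1+d+u\le n$. Then*
$$\log_\varphi\frac ns-16\le H_{d,u}(n,k)\le\log_\varphi\frac ns+5.$$

The proof is in Appendix A. Surplus capacity lets a policy absorb a few closures without any handoff, so the adversary closes ORs in larger batches.

Up to an additive constant, one surplus anesthesiologist is thus worth the same as $k$ uncovered ORs. Asymptotically, each handoff saved requires multiplying the combined allowance by $\varphi$. Allowances of size $n^{o(1)}$ do not change the leading term.

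### 5.2 Guarantees in Expectation

Replacing a sure guarantee by an expectation lowers the leading term from $\log_\varphi n\approx2.08\ln n$ to $\ln n$.

**Proposition 6.** *Let $n\ge3$ and $k\ge1$.*

*(a) If the closing order is uniformly random, every prompt policy, randomized or not, has expected peak at least $\sum_{m=2}^n 1/m\ge\ln n-1$.*

*(b) There is a randomized prompt policy with expected peak at most $\ln n+O(\sqrt{\ln n})$ for every fixed closing order. The same bound therefore holds for any distribution of the closing order that is independent of the policy's random choices.*

The proof is in Appendix A. The policy in (b) needs no knowledge of the distribution. It starts from a random assignment and uses relays only to protect ORs that have been moved unusually often.

### 5.3 The Cost of Fixing the Relief Order

Suppose that a prompt policy may choose whom to relieve. For $k=1$ it needs no handoffs, since each person can leave when their own OR closes. A gap remains at $k=3$.

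**Proposition 7.** *Let $k=3$. If the policy may choose whom to relieve, some prompt policy has peak at most $1+\log_{1.8}n$ for every closing order.*

*Proof.* Each anesthesiologist carries an integer label $t$, initially $0$. The label certifies that none of that person's ORs has count above $\lceil t/2\rceil$, and that at most one has count above $\lfloor t/2\rfloor$. Give label $2a$ the weight $1.8^a$, and label $2a+1$ the weight $1.5\cdot1.8^a$. In units of $1.8^a$, the labels $2a,\dots,2a+4$ have weights $1,\ 1.5,\ 1.8,\ 2.7,\ 3.24$.

After each round, consider the people who lost an OR in it, and relieve one with the smallest label $t$. That person has at most two ORs left. They exactly fill the other vacancies, all of which belong to people with labels at least $t$. Transfer these ORs one at a time, and let $a=\lfloor t/2\rfloor$. The receiver's label is updated as follows.

- An OR arriving with count at most $a+1$ raises label $2a$ to $2a+1$ at a cost of $0.5$ units, or label $2a+1$ to $2a+2$ at a cost of $0.3$. Larger labels remain valid.
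- An OR arriving with count $a+2$ raises label $2a+1$ or $2a+2$ to $2a+3$ at a cost of at most $1.2$, or label $2a+3$ to $2a+4$ at a cost of $0.54$. Larger labels remain valid.

If $t=2a$, all arrivals are of the first kind, and they cost at most $1$ in total. If $t=2a+1$, no receiver has label $2a$ and at most one arrival is of the second kind, so they cost at most $1.5$. In both cases the cost is at most the weight of the departing person.

The total weight on duty therefore never exceeds $n$. A count $c\ge1$ requires a label of at least $2c-1$, so $1.8^{c-1}\le n$. □

Since $\ln1.8/\ln\varphi>1.22$, Propositions 4 and 7 give contribution iv.

## 6 Conclusion

When $n$ fully loaded anesthesiologists are relieved promptly in a fixed order, some closing order forces an OR to change hands $\log_\varphi n-O(1)$ times. A rule with at most two reassignments per closure comes within one handoff of the optimum, and attains it for Fibonacci $n$. Any improvement on $n-1$ requires handoffs by people who are staying on duty, so protecting individual ORs is a different goal from avoiding each unforced handoff.

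Like SASH, our model counts handoffs per OR. The upper bounds apply to every patient in an OR, while the lower bounds apply to patients when all open ORs are in their final surgeries. The constants in Propositions 5 and 6 are not optimized, and those results are mainly asymptotic.

We have not decided between $h$ and $h+1$ for non-Fibonacci $n$. Also open are the optimal base of the logarithm without a relief order for $k\ge2$, and the effect of a staffing surplus proportional to the number of open ORs.

## Appendix A: Proofs of Propositions

### Proof of Proposition 5

*Upper bound.* For $s=1$, use Proposition 4. For $s\ge2$, let $b=k\lfloor s/2\rfloor\ge ks/3$ and $h=\lceil\log_\varphi(N/b)\rceil$. Then $2b\le N\le bF_{h+2}$.

Follow Proposition 2 until $2b\le sk$ ORs remain. Then relieve all ranks above $d+1$, and change nothing until the last OR closes. At most $sk-(d+1)k=uk$ ORs are left uncovered, and each incurs one more handoff. The peak is at most
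$$h+1\le\log_\varphi(3n/s)+2\le\log_\varphi(n/s)+5.$$

*Lower bound.* Fix a $(d,u)$-policy with worst-case peak $h$. Put $\sigma=(1+d+2u)k\le2sk$, and let $\Phi$ be the sum of $\varphi^{c_j}$ over the open ORs.

The adversary works in phases $a=0,\dots,h$. Phase $a$ begins with $R_a$ open ORs, all of count at least $a$, and with potential $\Phi_a\ge R_a\varphi^a$. Call an open OR *fresh* if its count is $a$. Assume $R_a>0$, since otherwise the phase is empty, and put
$$D=\left\lceil\sqrt{\sigma R_a}/k\right\rceil,\qquad K=Dk.$$

While at least $2K$ ORs are fresh, the adversary closes a *batch* of $K$ fresh ORs, all chosen at the start of the batch. We compare counts and potentials only between batches. Suppose that $R$ ORs are open at the start of a batch, and let $m=\lceil R/k\rceil+d\ge2D$. The *front group* consists of ranks $m-D+1,\dots,m$, and the *next group* of ranks $m-2D+1,\dots,m-D$. Ranks that are off duty or exceed $n$ cover nothing.

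Each group covers at most $K$ ORs. The adversary can therefore choose the batch to avoid all ORs of the front group and to include all fresh ORs of the next group.

After the batch, at most $m-D$ people are on duty, so every OR of the front group has been handed off. The number of these ORs is at least
$$R-uk-(m-D)k\ge K-(1+d+u)k.$$

Suppose that the batch is not the first of its phase. Its front group is then the next group of the previous batch. A fresh OR covered by this group was also fresh at the start of the previous batch, and has had no handoff since. Had it been covered at that time, it would have belonged to the same group and been closed. So it was uncovered, and there are at most $uk$ such ORs.

Consequently, at least $K-\sigma$ ORs of the front group have count at least $a+1$. Each of them gains at least $\varphi^{a+2}-\varphi^{a+1}=\varphi^a$, while the closures remove $K\varphi^a$. The batch thus lowers $\Phi$ by at most $\sigma\varphi^a$. The first batch lowers it by at most $K\varphi^a$.

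Once fewer than $2K$ ORs are fresh, the adversary closes all of them, which lowers $\Phi$ by at most $2K\varphi^a$. All open ORs now have count at least $a+1$, and the phase ends. There were at most $R_a/K$ batches, so
$$\Phi_a-\Phi_{a+1}\le\varphi^a\left(3K+\sigma R_a/K\right)\le\varphi^a\left(4\sqrt{\sigma R_a}+3k\right).$$
If $R_a\ge k$, then $k\le\sqrt{\sigma R_a}$. If $R_a<k$, there are no batches and the loss is at most $R_a\varphi^a\le\varphi^a\sqrt{\sigma R_a}$. In both cases,
$$\Phi_a-\Phi_{a+1}\le7\varphi^a\sqrt{\sigma R_a}\le7\sqrt{\sigma\varphi^a\Phi_a}.$$
Dividing by $\sqrt{\Phi_a}+\sqrt{\Phi_{a+1}}$ gives $\sqrt{\Phi_a}-\sqrt{\Phi_{a+1}}\le7\sqrt{\sigma\varphi^a}$. This inequality also holds for empty phases.

No count exceeds $h$, so $\Phi_{h+1}=0$. Summing over the phases, with $\Phi_0=nk$, yields
$$\sqrt{nk}\le\frac{7\sqrt{\sigma\varphi^h}}{1-\varphi^{-1/2}}<33\sqrt{\sigma\varphi^h}.$$
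Hence $n<2178\,s\varphi^h<s\varphi^{h+16}$. □

### Proof of Proposition 6

*(a)* Condition on the history up to the start of round $m\ge2$. The OR that will close last is uniformly distributed over the $mk$ open ORs. With probability $1/m$ it is covered by rank $m$, in which case it is handed off during that round. Summing over $m$ bounds its expected count, and hence the expected peak, from below.

*(b)* Put $\beta=1/\sqrt{\ln n}\in(0,1]$, $z=1+\beta$ and $g(p)=\prod_{i=1}^{p-1}(1+\beta/i)$. The identity $Rg(R+1)=(R-1)g(R)+zg(R)$ gives, by induction,
$$z\sum_{p=1}^{R-1}g(p)=(R-1)g(R).\tag{2}$$
For $q\le p$ we also have
$$1+\beta\ln\frac pq\le\frac{g(p)}{g(q)}\le1+\beta\left(\frac pq-1\right).\tag{3}$$
The first inequality follows by expanding the product. The second holds because the ratio is convex in $\beta$, with values $1$ at $\beta=0$ and $p/q$ at $\beta=1$.

*The policy.* Place the ORs in positions $1,\dots,N$ uniformly at random. An OR in position $p$ that has been moved $\mu$ times has weight $z^\mu g(p)$. When $R$ ORs are open, let $\Psi_R$ be their mean weight, and let $\psi$ be the weight in position $R$. Put $C=10^4$.

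Suppose that $R>k$ and the OR in position $p<R$ closes. If
$$R\ge12,\qquad \psi>C\Psi_R\qquad\text{and}\qquad p>R/3,$$
relay through the position $q\in[R/12,R/6]$ of smallest weight $\psi'$, breaking ties by position. Otherwise make a direct move. Once only $k$ ORs remain, rank $1$ covers them all and nothing more moves. For $R\ge12$, the interval contains at least $\lfloor R/12\rfloor\ge R/24$ positions, so $\psi'\le24\Psi_R$.

*The mean weight is a supermartingale.* Name the ORs by their initial positions. The names close in uniformly random order, and the policy depends only on the names closed so far. Given that history, $p$ is therefore uniform on $\{1,\dots,R\}$.

If the next response were always a direct move, the expected total weight afterwards would be, by (2),
$$(R-1)\Psi_R+\frac{\psi}{R}\sum_{p=1}^{R-1}\left(\frac{zg(p)}{g(R)}-1\right)=(R-1)\Psi_R.$$
Now compare a relay with the direct move that it replaces. We have $2\le p/q\le R/q\le12$. By (3), the relay lowers the final weight of the OR from position $R$ by
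$$\psi z\,\frac{g(q)}{g(R)}\left(\frac{g(p)}{g(q)}-1\right)\ge\frac{\psi\beta\ln2}{12}\ge577\beta\Psi_R.$$
It raises the weight of the displaced OR by
$$\psi'\left(\frac{zg(p)}{g(q)}-1\right)\le24\Psi_R\bigl((1+\beta)(1+11\beta)-1\bigr)\le552\beta\Psi_R.$$
A relay thus gives a smaller total weight than the direct move. It follows that $\Psi_N,\Psi_{N-1},\dots,\Psi_k$ is a nonnegative supermartingale with a deterministic initial value.

Let $\Psi^*$ be its maximum. For such a process, the inequality of Ville (1939) states that $\Pr(\Psi^*\ge x\Psi_N)\le1/x$ for all $x\ge1$. Integrating gives
$$\mathbb E\ln(\Psi^*/\Psi_N)\le1.\tag{4}$$

*No weight exceeds $2^{11}C\Psi^*$.* By (2), the initial weights are at most $g(N+1)=z\Psi_N$. Consider a step with $R\ge12$.

- If $\psi\le C\Psi_R$, the moved OR ends with weight at most $2C\Psi_R$.
- If $\psi>C\Psi_R$, the OR from position $R$ lands in a position at most $R/3$. Its weight does not increase, by (3) and $\ln3>1$.
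- An OR displaced in a relay ends with weight at most $24\psi'\le576\Psi_R$.

These steps keep all weights at most $2C\Psi^*$. At most ten steps have $2\le R<12$, and each at most doubles a weight. This proves the bound.

*Bounding the moves.* Every move starts from a position at least $q_0=\lceil k/12\rceil$. Let $M$ be the largest number of moves of any OR. If $M\ge1$, the weight of such an OR just before its last move shows that
$$z^{M-1}g(q_0)\le2^{11}C\Psi^*.$$
Also $\Psi_N\le g(N)$ and
$$\ln\frac{g(N)}{g(q_0)}\le\beta\sum_{i=q_0}^{N-1}\frac1i\le\beta\bigl(1+\ln(12n)\bigr).$$
Therefore
$$(M-1)\ln z\le\ln(2^{11}C)+\ln(\Psi^*/\Psi_N)+\beta\bigl(1+\ln(12n)\bigr),$$
which also holds when $M=0$. Take expectations, and use (4), $\ln(2^{11}C)<17$ and $\ln z\ge\beta/(1+\beta)$. We obtain
$$\mathbb EM\le1+\frac{36}{\beta}+(1+\beta)\bigl(1+\ln(12n)\bigr)=\ln n+O\bigl(\sqrt{\ln n}\bigr).$$
The peak is at most $M$. □
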